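\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DLLR}{\ensuremath{\textup{DL-Lite}_R}}
\newcommand{\DLLC}{\ensuremath{\textup{DL-Lite}_{\mathrm{cl}}}}
\newcommand{\ALCC}{\ensuremath{\mathcal{ALCHI}_{\mathrm{cl}}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\ax}[2]{\langle #1,#2\rangle}

\title{Answering Fuzzy Queries over Disjunctive DL-Lite Ontologies}
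\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy DL-Lite inherits from the classical logic a ban on negation on the left-hand side of axioms. Classically, one such axiom can make query answering coNP-hard. We ask for which fuzzy semantics the ban is needed, and allow graded axioms whose left-hand side is any conjunction of basic concepts and their negations. The answer is a dichotomy over all continuous t-norms. If the t-norm has zero divisors, then every degree query with a fixed positive bound is first-order rewritable, for data whose degrees come from a fixed finite set. Otherwise, it is coNP-hard in data complexity to distinguish degree~0 from degree~1. For the \L ukasiewicz t-norm we also give an exact formula for the degree of a conjunctive query. It implies that over an ontology without intermediate degrees, the degree of a query is always $0$ or $1/n$ for an integer $n$. For rational inputs, the \L ukasiewicz degree is computable in polynomial time in data complexity, even in a clausal fragment of fuzzy $\mathcal{ALCHI}$.
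\end{abstract}

\section{Introduction}

An ontology written in a description logic (DL) lets a query retrieve facts that the data only imply. The DL-Lite family \cite{CDL07,ACKZ09} owes its place in this area to query rewriting: a \DLLR{} TBox can be compiled into the query, which is then evaluated over the data alone. The price is that the TBox cannot state alternatives. A single covering axiom $\neg A\sqsubseteq B$ makes conjunctive query answering coNP-hard in data complexity \cite{Sch93}, and classifying the individual queries under this one axiom is already a difficult problem \cite{GKK22}.

Take a restaurant guide which says that whatever is not cheap is expensive. It lists restaurants $r_0,\dots,r_n$, each similar in price to the next, where $r_0$ is cheap and $r_n$ is expensive. Is there a cheap restaurant similar in price to an expensive one? Classical logic says yes, by a case distinction whose length grows with the data. This is the sorites paradox, and the conclusion becomes less convincing as $n$ grows. Under the \L ukasiewicz semantics it holds to degree exactly $1/n$. In this example, a user who only wants answers of degree at least $0.2$ never needs more than five cases. We will see that the same is true in general.

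Query answering in fuzzy DL-Lite was studied by Straccia \cite{Str06} for the Zadeh semantics, and by Mailis and Turhan \cite{MaTu14} for the G\"odel t-norm. Pasi and Pe\~naloza \cite{PaPe23} added graded TBoxes. They showed that over consistent ontologies, threshold queries, which bound each atom separately, are in \AC{} for the three fundamental t-norms. Degree queries, which bound the whole conjunction, are in \AC{} for the G\"odel t-norm. For the \L ukasiewicz t-norm they left consistency and degree queries open. Their results rest on a least model, which no longer exists once negation may occur on the left.

Lanzinger et al.\ use linear programming for \L ukasiewicz Datalog \cite{LSG22}, and develop chase procedures for existential rules over arbitrary t-norms \cite{LSWG24}. These rules have no disjunction. Probabilistic soft logic \cite{BBHG17} has disjunctive \L ukasiewicz rules, but grounds them over a given finite domain. Queries over expressive finitely valued DLs can be reduced to the classical case \cite{BMPT16}, which gives no tractability result. With infinitely many degrees, the \L ukasiewicz extension of $\mathcal{EL}$ is already undecidable \cite{BCP17}, and satisfiability can be made decidable by weakening the connectives \cite{GSW25}. More generally, zero divisors are a known cause of undecidability, while their absence often allows consistency to be reduced to classical reasoning \cite{BDP15}.

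In this paper we show that for queries over disjunctive ontologies, zero divisors are exactly what makes rewriting possible. We study the extension \DLLC{} of \DLLR{} by graded clausal axioms, and a further extension \ALCC{} with qualified existential restrictions on the left. We start with the \L ukasiewicz t-norm and derive a formula for the degree of a query in both logics. It shows that an answer of degree $\theta>0$ over a consistent ontology rests on at most $1/\theta$ cases. We then prove that, for rational inputs, the exact degree is computable in polynomial time in data complexity, and that deciding whether it is positive is P-complete. No acyclicity assumption is made. For \DLLC{} and a fixed positive bound, we show that a bounded number of assertions accounts for each answer, which gives membership in \AC{} when degrees are binary fractions. In particular, these results answer the two questions about the \L ukasiewicz t-norm left open in \cite{PaPe23}.

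The last part treats all continuous t-norms. For data with degrees from a fixed finite set, all degree queries with a positive bound are rewritable over \DLLC{} if and only if the t-norm has zero divisors. Threshold queries, the easier kind in \cite{PaPe23}, become coNP-hard for every continuous t-norm.

Three ingredients are borrowed. Blair, Jeroslow and Lowe \cite{BJL86} showed that the linear relaxation of a propositional clause set is infeasible exactly when unit resolution refutes it, as all undecided variables can be set to $1/2$; see also \cite{BMVV19}. Proposition~\ref{prop:can} is a weighted version of this fact. The product in Section~\ref{sec:other} uses a semilattice operation in the way familiar from constraint satisfaction \cite{JCG97}. The coNP lower bounds adapt Schaerf's reduction \cite{Sch93}.

\section{Preliminaries}

We follow the setting of \cite{PaPe23}. From concept names $A$ and role names $P$ one builds
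\[
B::=A\mid\exists Q,\qquad C::=B\mid\neg B,\qquad Q::=P\mid P^-,\qquad R::=Q\mid\neg Q .
\]
The concepts $B$ and the roles $Q$ are \emph{basic}. We identify $(P^-)^-$ with $P$, and $P^-(a,b)$ with $P(b,a)$.

\begin{definition}[clausal ontology]
A \emph{\DLLC{} TBox} is a finite set of axioms
\[
\ax{C_1\sqcap\dots\sqcap C_n\sqsubseteq C_0}{d}\qquad\text{and}\qquad\ax{Q\sqsubseteq R}{d},
\]
where $n\ge0$ and $d\in[0,1]$. An \emph{\ALCC{} TBox} may also contain axioms $\ax{\exists Q.C_1\sqsubseteq C_0}{d}$. An \emph{ABox} is a finite set of assertions $\ax{B(a)}{d}$ and $\ax{P(a,b)}{d}$, where $a,b$ are individual names. An \emph{ontology} is a pair $\Omc=(\Tmc,\Amc)$ of a TBox and an ABox. Each of these is \emph{classical} if all its degrees are $1$; we then omit the degrees.
\end{definition}

The semantics depends on a continuous t-norm $\otimes$, that is, a continuous, commutative, associative and monotone operation on $[0,1]$ with unit $1$. Its negation is $\ominus x:=\max\{y\mid x\otimes y=0\}$. It has \emph{zero divisors} if $x\otimes y=0$ for some $x,y>0$. The G\"odel t-norm (minimum) and the product t-norm have none. The \L ukasiewicz t-norm $\max\{0,x+y-1\}$ has zero divisors, and its negation is $1-x$.

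An interpretation $\Imc$ has a non-empty domain $\Delta^\Imc$. It maps individual names to elements, and concept and role names to $[0,1]$-valued functions on $\Delta^\Imc$ and $\Delta^\Imc\times\Delta^\Imc$, respectively. Negation is interpreted by $\ominus$, conjunction by $\otimes$, and inversion by swapping arguments. Moreover,
\[
(\exists Q)^\Imc(\delta):=\sup_\eta Q^\Imc(\delta,\eta),\qquad
(\exists Q.C)^\Imc(\delta):=\sup_\eta Q^\Imc(\delta,\eta)\otimes C^\Imc(\eta).
\]
We do not assume that suprema are attained. The interpretation is a \emph{model} of $\Omc$ if $X^\Imc\otimes d\le Y^\Imc$ holds pointwise for every axiom $\ax{X\sqsubseteq Y}{d}$, and every asserted fact has at least its stated degree. An ontology with a model is \emph{consistent}.

Under the \L ukasiewicz t-norm, with $\sqcup$ interpreted by $\min\{1,x+y\}$, the inclusion $A\sqsubseteq B_1\sqcup B_2$ is equivalent to $A\sqcap\neg B_1\sqsubseteq B_2$ at every degree, and likewise for longer disjunctions. Under the two-valued semantics, \ALCC{} contains a normal form of $\mathcal{ALCHI}$, since $A\sqsubseteq\exists Q.A'$ can be replaced by $A\sqsubseteq\exists P$, $P\sqsubseteq Q$ and $\exists P^-\sqsubseteq A'$ for a new $P$. This normalisation does not preserve the fuzzy semantics, and we make no claim about unrestricted fuzzy $\mathcal{ALCHI}$.

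\begin{definition}[queries]
A \emph{conjunctive query} (CQ) $q(\mathbf x)$ is a non-empty conjunction of atoms $A(z)$ and $P(z,z')$, whose \emph{terms} $z,z'$ are variables or individual names. The variables outside $\mathbf x$ are existentially quantified, and $q$ is \emph{Boolean} if $\mathbf x$ is empty.

A \emph{match} of a Boolean CQ $q$ in $\Imc$ maps the terms into $\Delta^\Imc$, sending each name $a$ to $a^\Imc$. Its \emph{degree} is the t-norm of the values of the atoms, and $q^\Imc$ is the supremum of the degrees of all matches. We set
\[
\deg(\Omc,q):=\inf\{q^\Imc\mid \Imc\text{ is a model of }\Omc\},
\]
with $\inf\emptyset=1$. The \emph{degree query} $q\ge\theta$ is entailed, written $\Omc\models q\ge\theta$, if $\deg(\Omc,q)\ge\theta$.

A \emph{threshold query} (TQ) attaches a lower bound to each atom of a CQ. A Boolean TQ is entailed if every model has a match that meets all the bounds.
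\end{definition}

A candidate answer $\mathbf a$ is tested through the Boolean CQ $q(\mathbf a)$, in which atoms are counted with multiplicity. An atom $C(z)$ can be simulated by $A(z)$, for a new name $A$ with $C\sqsubseteq A$. We assume that all concept and role names of the ABox occur in $\Tmc$ or $q$, as other assertions have no effect. In \emph{data complexity}, $\Tmc$ and $q(\mathbf x)$ are fixed and the input consists of $\Amc$ and $\mathbf a$.

\begin{example}\label{exa:run}
For $n\ge1$, let $\Omc_n$ be the classical ontology with the axiom $\neg\mathsf{Cheap}\sqsubseteq\mathsf{Expensive}$ and the assertions $\mathsf{Cheap}(r_0)$, $\mathsf{Expensive}(r_n)$, and $\mathsf{similar}(r_i,r_{i+1})$ for $0\le i<n$. Let
\[
q=\exists x,y.\ \mathsf{Cheap}(x),\mathsf{similar}(x,y),\mathsf{Expensive}(y).
\]
In a \L ukasiewicz model, the values of the two concepts add up to at least $1$ at every element. Hence the degrees of the $n$ matches $(r_i,r_{i+1})$ add up to at least $2+(n-1)-n=1$, and $q^\Imc\ge1/n$. Making $r_i$ cheap to degree $1-i/n$ and expensive to degree $i/n$ shows that $\deg(\Omc_n,q)=1/n$.
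\end{example}

We will use Dickson's lemma \cite{Dic13}: every subset of $\mathbb N^r$ has finitely many minimal elements in the componentwise order. Equivalently, every ascending chain of upward closed subsets of $\mathbb N^r$ is eventually constant.

\section{The Canonical Valuation}

In this section and the next we use the \L ukasiewicz t-norm, and fix an \ALCC{} ontology $\Omc=(\Tmc,\Amc)$ and a Boolean CQ $q$. The ontology of Example~\ref{exa:run} has no least model, because lowering $\mathsf{Cheap}$ forces $\mathsf{Expensive}$ up. The substitute is a model whose degrees are as close to $1/2$ as possible. We first describe it for ground clauses.

\begin{definition}[clauses and proof trees]
A \emph{literal} is a propositional atom $p$ or its complement $\neg p$, with $\neg\neg p=p$. A \emph{valuation} $\nu$ maps literals to $[0,1]$ so that $\nu(\neg\ell)=1-\nu(\ell)$. A \emph{clause} is a non-empty finite multiset $K$ of literals with a \emph{cost} $\kappa\in[0,1]$. It is \emph{satisfied} by $\nu$ if
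\begin{equation}\label{eq:sat}
\kappa+\sum_{\ell\in K}\nu(\ell)\ge1 .
\end{equation}
A \emph{proof tree} is a finite non-empty unrooted tree whose nodes are labelled by clauses. Each edge pairs an occurrence of a literal at one end with an occurrence of its complement at the other, and no occurrence is used by two edges. Unused occurrences are \emph{open}. A \emph{refutation} is a proof tree without open occurrences. A \emph{derivation of $\ell$} is a proof tree with exactly one open occurrence, which is $\ell$. The \emph{cost} of a proof tree is the sum of the costs at its nodes.
\end{definition}

A clause may label many nodes, and its cost is then counted each time.

\begin{proposition}\label{prop:can}
A possibly infinite set of clauses is satisfiable iff all its refutations have cost at least $1$.
\end{proposition}
\begin{proof}
Suppose that $\nu$ satisfies the clauses of a refutation with $N$ nodes, and add up the $N$ inequalities \eqref{eq:sat}. Each of the $N-1$ edges contributes $\nu(\ell)+\nu(\neg\ell)=1$, so the cost is at least $1$.

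Conversely, let $\gamma(\ell)\in[0,\infty]$ be the infimum of the costs of the derivations of $\ell$. Derivations of $\ell$ and $\neg\ell$ can be joined into a refutation, so $\gamma(\ell)+\gamma(\neg\ell)\ge1$. Hence
\[
\nu(\ell):=\begin{cases}
1-\gamma(\ell)&\text{if }\gamma(\ell)<1/2,\\
\gamma(\neg\ell)&\text{if }\gamma(\neg\ell)<1/2,\\
1/2&\text{otherwise}
\end{cases}
\]
defines a valuation, which we call \emph{canonical}. In all three cases $\nu(\ell)\ge1-\gamma(\ell)$.

Consider a clause $\{\ell_0,\dots,\ell_n\}$ of cost $\kappa$. If two of its occurrences have value at least $1/2$, it is satisfied. Otherwise we may assume that $\nu(\ell_i)<1/2$, and hence $\nu(\ell_i)=\gamma(\neg\ell_i)$, for all $i\ge1$. Attaching derivations of $\neg\ell_1,\dots,\neg\ell_n$ to the clause gives a derivation of $\ell_0$. Therefore
$1-\nu(\ell_0)\le\gamma(\ell_0)\le\kappa+\sum_{i\ge1}\nu(\ell_i)$, which is \eqref{eq:sat}.
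\end{proof}

We now translate $\Omc$ and $q$ into clauses. Let $\Ind$ be a finite non-empty set of individual names that contains those of $\Amc$ and $q$. The \emph{skeleton} is the set of all words $aQ_1\cdots Q_i$, where $a\in\Ind$, $i\ge0$, and $Q_1,\dots,Q_i$ are basic roles over the names in $\Tmc$ and $q$. Such an element has \emph{depth} $i$, lies in the \emph{tree of $a$}, and is \emph{anonymous} if $i>0$. Two elements are \emph{adjacent} if both are in $\Ind$ (possibly equal), or if they are $u$ and $uQ$ in some order.

The \emph{ground atoms} are $A(u)$, and $P(u,v)$ for adjacent $u,v$. We let $(\exists Q)(u)$ abbreviate $Q(u,uQ)$, so that $C(u)$ is a literal for every $C$. Let $q_1,\dots,q_m$ be the connected components of $q$, where atoms are linked when they share a term. We add one atom $Z_j$ for each component. A \emph{placement} of a CQ maps its terms to the skeleton, fixing individual names and sending the terms of each role atom to adjacent elements.

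Write $\ell_1,\dots,\ell_n\to_d\ell_0$ for the clause $\{\neg\ell_1,\dots,\neg\ell_n,\ell_0\}$ of cost $1-d$. It is satisfied iff $\nu(\ell_1)\otimes\dots\otimes\nu(\ell_n)\otimes d\le\nu(\ell_0)$. For $t\in[0,1]$, the set $\Gmc(t)$ consists of the following clauses, for all elements $u$ and all $v$ adjacent to $u$. Each clause is tagged with its origin.
\begin{enumerate}[label=\textbf{G\arabic*.},leftmargin=3.5em]
\item $\to_d\alpha$, for each $\ax{\alpha}{d}\in\Amc$.
\item $C_1(u),\dots,C_n(u)\to_d C_0(u)$, for each $\ax{C_1\sqcap\dots\sqcap C_n\sqsubseteq C_0}{d}\in\Tmc$.
\item $Q(u,v)\to_d R(u,v)$, for each $\ax{Q\sqsubseteq R}{d}\in\Tmc$.
\item $Q(u,v),C_1(v)\to_d C_0(u)$, for each $\ax{\exists Q.C_1\sqsubseteq C_0}{d}\in\Tmc$.
\item $Q(u,v)\to_1 Q(u,uQ)$, for each basic role $Q$.
\item $\pi(\alpha_1),\dots,\pi(\alpha_r)\to_1 Z_j$, for each component $q_j$ with atoms $\alpha_1,\dots,\alpha_r$ and each placement $\pi$ of $q_j$.
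\item The \emph{goal clause} $\{\neg Z_1,\dots,\neg Z_m\}$, of cost $t$.
\end{enumerate}

A valuation defines an interpretation on the skeleton, in which roles have value $0$ on non-adjacent pairs. If it satisfies G5, then the supremum defining $\exists Q$ at $u$ is attained at $uQ$, so each concept $C$ has the value $\nu(C(u))$ at $u$. If it satisfies G1--G5, the interpretation is therefore a model of $\Omc$. We call these models \emph{forest models}.

\begin{lemma}\label{lem:forest}
For $t\in[0,1]$, the following are equivalent: (i)~$\Omc$ has a model with $q^\Imc\le t$; (ii)~$\Gmc(t)$ is satisfiable; (iii)~$\Omc$ has a forest model with $q^\Imc\le t$.
\end{lemma}
\begin{proof}
Assume (ii) and take the corresponding forest model. A match that is not a placement has degree $0$. By G6 and G7, a placement has degree at most $\nu(Z_1)\otimes\dots\otimes\nu(Z_m)\le t$. This gives (iii), which implies (i).

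Let $\Imc$ be as in (i) and let $\varepsilon>0$. Define a map $f$ from the skeleton to $\Delta^\Imc$ by setting $f(a):=a^\Imc$ and choosing $f(uQ)$ with
$Q^\Imc(f(u),f(uQ))\ge(\exists Q)^\Imc(f(u))-\varepsilon$.
Let $\nu_\varepsilon$ give each ground atom the value of its image under $f$, and set $\nu_\varepsilon(Z_j):=q_j^\Imc$. Then G6 holds. So does G7, because the components share no variables and hence $q^\Imc=q_1^\Imc\otimes\dots\otimes q_m^\Imc$. The value of each literal $C(u)$ is within $\varepsilon$ of $C^\Imc(f(u))$. Thus a clause from G1--G5 with $n$ occurrences satisfies \eqref{eq:sat} up to an error of $n\varepsilon$. There are countably many atoms, so the valuations $\nu_\varepsilon$ converge pointwise along some sequence $\varepsilon\to0$. The limit satisfies $\Gmc(t)$.
\end{proof}

\section{Answering Conjunctive Queries over \L ukasiewicz Ontologies}

The refutations of $\Gmc(t)$ do not depend on $t$; only their costs do. For a refutation $\rho$, let $n(\rho)$ be the number of nodes labelled by the goal clause, and let $\kappa(\rho)$ be the total cost of the other nodes.

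\begin{theorem}\label{thm:formula}
Let $\Omc$ be an \ALCC{} ontology under the \L ukasiewicz t-norm and $q$ a Boolean CQ. Then $\Omc$ is inconsistent iff some refutation has $n(\rho)=0$ and $\kappa(\rho)<1$. If $\Omc$ is consistent, then
\[
\deg(\Omc,q)=\max\Big(\{0\}\cup\Big\{\frac{1-\kappa(\rho)}{n(\rho)}\;\Big|\;\rho\text{ is a refutation with }n(\rho)\ge1\Big\}\Big),
\]
and some forest model attains this degree.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:can} and Lemma~\ref{lem:forest}, a model (equivalently, a forest model) with $q^\Imc\le t$ exists iff $\kappa(\rho)+n(\rho)t\ge1$ for all $\rho$. Taking $t=1$ gives the first claim. For consistent $\Omc$, the condition says that $t$ is at least the supremum $t_0$ of the displayed set. So the degree is $t_0$, and a forest model attains it.

It remains to see that the supremum is a maximum when $t_0>0$. A refutation whose ratio is at least $t_0/2$ has $n(\rho)\le2/t_0$ and $\kappa(\rho)<1$. The number $\kappa(\rho)$ is a sum of terms from a fixed finite set of non-negative numbers, so it takes finitely many values below $1$. Hence there are only finitely many such ratios.
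\end{proof}

In a classical ontology only the goal clause has a cost. The degree then measures how often the query is used in a proof.

\begin{corollary}
If $\Omc$ is moreover classical and consistent, then $\deg(\Omc,q)=1/n$, where $n$ is the least number of goal nodes in a refutation. If there is no refutation, the degree is $0$.
\end{corollary}

Example~\ref{exa:run} shows that every $n$ occurs. The averaging argument of that example also turns out to be a complete method.

\begin{corollary}\label{cor:cases}
In the setting of Theorem~\ref{thm:formula}, let $\Omc$ be consistent and $\theta>0$. If $\Omc\models q\ge\theta$, then there are placements $\pi_1,\dots,\pi_n$ of $q$, with $1\le n\le1/\theta$, whose average degree is at least $\theta$ in every forest model of $\Omc$.
\end{corollary}
\begin{proof}
Take a refutation $\rho$ with $n:=n(\rho)\ge1$ and $\kappa(\rho)+n\theta\le1$. Then $n\le1/\theta$. The literal $Z_j$ occurs only in G6, and $\neg Z_j$ only in G7. So the neighbours of the $i$-th goal node are $m$ nodes from G6, one for each component, and none of them has another goal node as a neighbour. Their placements combine into a placement $\pi_i$ of $q$. Contract these $m+1$ nodes into one, labelled by the clause that has a literal $\neg\pi_i(\alpha)$ for each atom $\alpha$ of $q$.

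Given a forest model, let $t_i$ be the degree of $\pi_i$ in it, and give the $i$-th new clause the cost $t_i$. The model then satisfies all clauses of the contracted refutation. Proposition~\ref{prop:can} yields $t_1+\dots+t_n\ge1-\kappa(\rho)\ge n\theta$.
\end{proof}

Theorem~\ref{thm:formula} is not yet an algorithm. The skeleton is infinite, a refutation may move up and down in it many times, and the cheapest refutation depends on $t$ and on the degrees in the data. We show that a fixed depth nevertheless suffices for all data. Let $\Gmc_h(t)$ consist of the clauses of $\Gmc(t)$ that mention only elements of depth at most $h$.

\begin{lemma}\label{lem:depth}
From $\Tmc$ and $q(\mathbf x)$ one can compute a number $h$ with the following property. For every ABox, every instance $q(\mathbf a)$ and every $t\in[0,1]$, the set $\Gmc(t)$ is satisfiable iff $\Gmc_h(t)$ is.
\end{lemma}
\begin{proof}
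Let $k\ge2$ be at least the number of atoms of $q$. The elements mentioned in any one clause form a connected set under adjacency. Call a clause \emph{inner} if it mentions at least one element and only anonymous ones, and \emph{outer} otherwise. An outer clause mentions only elements of depth at most $k$. An inner clause mentions a unique element $w$ of least depth, its \emph{anchor}, and all its elements have the form $wx$ with $|x|\le k$. For anonymous $w$ and $w'$, changing the prefix maps the clauses anchored at $w$ bijectively to those anchored at $w'$. Up to this prefix, inner clauses do not depend on $\Amc$, $\mathbf a$ or $t$.

\emph{Pieces.} For anonymous $w$, a \emph{$w$-piece} is a proof tree whose clauses are anchored at $w$ or below, and whose open literals mention only elements $wx$ with $|x|<k$. Open literals $Z_j$ are allowed. Its \emph{height} is the largest $|x|$ such that $wx$ is mentioned. Its \emph{profile} lists the number of open occurrences of each permitted literal, with the prefix $w$ removed, and the number of nodes originating from each axiom of $\Tmc$. Profiles lie in $\mathbb N^r$ for a fixed $r$. Let $U_i$ be the upward closure of the set of profiles of $w$-pieces of height at most $i$. This set does not depend on $w$.

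\emph{Exchange.} Suppose that a $w$-piece $\Gamma$ is a subtree of a proof tree, and that $\Gamma'$ is a $w$-piece whose profile is componentwise at most that of $\Gamma$. Assign to the open occurrences of $\Gamma'$ distinct open occurrences of the same literals in $\Gamma$. Replace $\Gamma$ by $\Gamma'$, let each open occurrence of $\Gamma'$ take over the branch attached to its partner, if there is one, and discard the remaining branches. The result is a proof tree. The multiset of open literals has not grown, and neither has the number of uses of any axiom, any assertion, or the goal clause.

\emph{Stabilisation.} We claim that $U_{i-1}=U_i$ implies $U_i=U_{i+1}$, for $i\ge k$. Take a $w$-piece of height at most $i+1$, delete the nodes whose clause is anchored at $w$, and consider a remaining connected component. Neighbouring nodes share an atom. This atom is not a $Z_j$, as the goal clause is absent, so they share an element. Hence all clauses of the component are anchored at or below a single child $wQ$. Each of its open literals was open before, or was paired with a clause anchored at $w$. In both cases it mentions only elements $wQx$ with $|x|<k$. So the component is a $wQ$-piece of height at most $i$, and it can be exchanged for one of height at most $i-1$. Do this in turn for all components that have not been discarded. The result is a $w$-piece of height at most $\max\{k,i\}=i$ whose profile is no larger than the original one. This proves the claim.

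By Dickson's lemma there is a least $h\ge k$ with $U_{h-1}=U_h$. By the claim, $U_{h-1}$ contains all profiles. To find $h$, it suffices to compute the minimal elements of each $U_i$. Root a piece at any node. If a node and one of its proper descendants are attached to their parents through the same literal, replace the subtree of the former by that of the latter. This increases neither profile nor height. Only finitely many clauses and literals are available up to height $i$, so it is enough to inspect trees of bounded depth and branching.

\emph{Truncation.} Take a refutation of $\Gmc(t)$ of cost less than $1$ and delete its outer nodes. As above, each remaining component lies at or below one element $aQ$. Its open literals were paired with outer clauses, so it is an $aQ$-piece. Exchange these components for pieces of height at most $h-1$. This gives a refutation of $\Gmc_h(t)$ of cost less than $1$. Since $\Gmc_h(t)\subseteq\Gmc(t)$, Proposition~\ref{prop:can} completes the proof.
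\end{proof}

\begin{theorem}\label{thm:ptime}
Under the \L ukasiewicz t-norm, for \ALCC{} ontologies with rational degrees written in binary, consistency is decidable and $\deg(\Omc,q)$ is a rational number computable from $\Omc$ and $q$. Both tasks take polynomial time in data complexity. Deciding $\deg(\Omc,q)>0$ is P-complete in data complexity, already for one covering axiom and classical ABoxes.
\end{theorem}
\begin{proof}
The inequalities \eqref{eq:sat} for $\Gmc_h(t)$ are linear in $t$ and the values of the atoms. Minimise $t$ subject to them, with all variables in $[0,1]$. By Lemmas~\ref{lem:forest} and~\ref{lem:depth}, this finite linear program is feasible iff $\Omc$ is consistent, and its optimum is then $\deg(\Omc,q)$. For fixed $\Tmc$ and $q(\mathbf x)$ there are $O(|\Ind|)$ elements of depth at most $h$. The program thus has polynomial size and can be solved in polynomial time \cite{Kha79}. Hardness is shown in Appendix~\ref{app:hard}.
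\end{proof}

\section{Rewriting Degree Queries}

We now fix the bound $\theta>0$ and restrict the TBox to \DLLC. The restriction is necessary for rewriting, since $\exists P.A\sqsubseteq A$ expresses reachability. The definitions and the two lemmas of this section apply to every continuous t-norm.

\begin{definition}[boundedness and rewritability]
The query $q(\mathbf x)\ge\theta$ is \emph{bounded} over $\Tmc$ if there is a number $N$ such that, whenever $(\Tmc,\Amc)\models q(\mathbf a)\ge\theta$, the same holds for some $\Amc'\subseteq\Amc$ with $|\Amc'|\le N$.

It is \emph{rewritable} over $\Tmc$ if for every finite $D\subseteq[0,1]$ there is a finite union of TQs with the following property. On every ABox $\Amc$ with degrees in $D$, read as a database, it accepts a tuple $\mathbf a$ iff $(\Tmc,\Amc)\models q(\mathbf a)\ge\theta$. The database has a table for each basic concept and role name, and the TQs may use equalities.
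\end{definition}

A rewriting is a first-order query, so it can be evaluated in \AC.

\begin{lemma}\label{lem:rew}
Every bounded degree query is rewritable.
\end{lemma}
\begin{proof}
Consider the pairs $(\Amc',\mathbf a)$ such that $\Amc'$ has at most $N$ assertions, with degrees in $D$, and $(\Tmc,\Amc')\models q(\mathbf a)\ge\theta$. There are finitely many up to renaming the individuals that do not occur in $q(\mathbf x)$. Read each pair as a TQ by turning those individuals into variables. The union is complete by boundedness. It is sound because entailment is preserved by identifying individuals, raising degrees and adding assertions.
\end{proof}

To prove boundedness, we isolate the part of the data that matters to a non-empty set $S\subseteq\Ind$. Let $\Amc[S]\subseteq\Amc$ contain one assertion of highest degree from each of the following groups, if the group is non-empty:
\begin{itemize}
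\item the assertions of $B(a)$, for each $B$ and $a\in S$;
\item the assertions of $P(a,b)$, for each $P$ and $a,b\in S$;
\item the assertions of $Q(a,b)$ with arbitrary $b$, for each $Q$ and $a\in S$.
\end{itemize}
For fixed $\Tmc$ and $q$ this set has size $O(|S|^2)$. We write $\Omc[S]:=(\Tmc,\Amc[S])$.

We may assume that with each $\ax{Q\sqsubseteq Q'}{d}$, where $Q'$ is basic, $\Tmc$ contains $\ax{Q^-\sqsubseteq Q'^-}{d}$. Let $\lambda_Q(a,b)$ be the supremum of $d_0\otimes\dots\otimes d_n$ over all assertions $\ax{Q_0(a,b)}{d_0}\in\Amc$ and all chains $\ax{Q_{i-1}\sqsubseteq Q_i}{d_i}\in\Tmc$, $1\le i\le n$, with $n\ge0$ and $Q_n=Q$. It is $0$ if there is none. Note that $\lambda_{Q^-}(a,b)=\lambda_Q(b,a)$.

An \emph{$a$-block} is a model $\Jmc$ of $\Tmc$ that satisfies the concept assertions about $a$ in $\Amc$ and, for all $Q$ and $b$,
\[
Q^\Jmc(a^\Jmc,a^\Jmc)\ge\lambda_Q(a,a)\qquad\text{and}\qquad(\exists Q)^\Jmc(a^\Jmc)\ge\lambda_Q(a,b).
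\]
By the choice of $\Amc[S]$, every model $\Imc$ of $\Omc[S]$ is an $a$-block for each $a\in S$, and satisfies
\begin{equation}\label{eq:edge}
Q^\Imc(a^\Imc,b^\Imc)\ge\lambda_Q(a,b)\qquad\text{for all }Q\text{ and all }a,b\in S .
\end{equation}
Given an $a$-block for each $a\in\Ind$, we \emph{glue} them as follows. Take their disjoint union, interpret each $a$ in its own block, and give $P(a,b)$ the value $\lambda_P(a,b)$ for $a\ne b$. All other pairs across blocks get the value $0$.

\begin{lemma}\label{lem:glue}
Let $\Omc$ be a \DLLC{} ontology such that $\Omc[S]$ is consistent whenever $|S|\le2$. Then gluing any family of blocks yields a model of $\Omc$, in which every concept keeps its values. In particular, $\Omc$ is consistent.
\end{lemma}
\begin{proof}
The new role values at $a$ do not exceed the corresponding values of $\exists Q$ in the $a$-block. Hence no concept changes its value, and the concept inclusions and concept assertions hold. The role assertions hold by the definition of $\lambda$. Role inclusions hold inside the blocks, and trivially on pairs where all roles have value $0$. On a pair $(a,b)$ with $a\ne b$, inclusions between basic roles hold by the definition of $\lambda$. An axiom $\ax{Q\sqsubseteq\neg Q'}{d}$ holds on this pair in a model of $\Omc[\{a,b\}]$. It remains true when the values of $Q$ and $Q'$ are lowered, so it holds here by \eqref{eq:edge}. For the last claim, take a model of $\Omc[\{a\}]$ as the $a$-block.
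\end{proof}

From now on, $s\ge2$ is an upper bound on the number of terms of $q$.

\begin{theorem}\label{thm:bounded}
Let $\Omc$ be a \DLLC{} ontology under the \L ukasiewicz t-norm, $q$ a Boolean CQ, and $\theta\in(0,1]$. If $\Omc\models q\ge\theta$, then $\Omc[S]\models q\ge\theta$ for some $S$ with $|S|\le s/\theta$. Hence every degree query with a positive bound is bounded over every \DLLC{} TBox.
\end{theorem}
\begin{proof}
If $\Omc$ is inconsistent, then by Lemma~\ref{lem:glue} so is some $\Omc[S]$ with $|S|\le2$, and we are done. Otherwise take the placements $\pi_1,\dots,\pi_n$ from Corollary~\ref{cor:cases}, and let $S$ be the set of individuals whose trees they meet. Then $|S|\le s/\theta$.

Suppose that $\Omc[S]\not\models q\ge\theta$. By Lemma~\ref{lem:forest}, $\Omc[S]$ has a forest model $\Imc$, over the same skeleton, with $q^\Imc<\theta$. Restricting a forest model to one tree changes no concept value, because $uQ$ lies in the same tree as $u$. So for $a\in S$, the tree of $a$ in $\Imc$ is an $a$-block. For $a\notin S$, use the tree of $a$ in any forest model of $\Omc$. Gluing gives a model $\Jmc$ of $\Omc$ on the skeleton. The values of the concepts $\exists Q$ are unchanged, so G5 holds and $\Jmc$ is a forest model. By \eqref{eq:edge}, no ground atom over the trees of $S$ has a larger value in $\Jmc$ than in $\Imc$. Thus every $\pi_i$ has degree less than $\theta$ in $\Jmc$, contradicting Corollary~\ref{cor:cases}.
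\end{proof}

The dependence on $\theta$ cannot be removed, since Example~\ref{exa:run} needs all its $n+2$ assertions to reach degree $1/n$. For this t-norm we can, however, drop the restriction to finitely many degrees in the data.

\begin{corollary}
Fix a \DLLC{} TBox with rational degrees, a CQ, and a rational $\theta\in(0,1]$. Under the \L ukasiewicz t-norm, deciding $(\Tmc,\Amc)\models q(\mathbf a)\ge\theta$ is in \AC{} when the degrees in $\Amc$ are given by finite binary expansions of arbitrary length.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:bounded} it suffices to test, in parallel, all sub-ABoxes $\Amc'$ up to a fixed size. If we ignore degrees and rename individuals, the pairs $(\Amc',\mathbf a)$ have finitely many shapes, and the shape determines the refutations. By Theorem~\ref{thm:formula}, entailment holds iff some refutation has $n(\rho)=0$ and $\kappa(\rho)<1$, or has $n(\rho)\ge1$ and $\kappa(\rho)+n(\rho)\theta\le1$. Count how often a refutation uses each axiom, each assertion and the goal clause. In each of the two cases only the minimal count vectors matter, and by Dickson's lemma there are finitely many. So entailment is a fixed disjunction of rational linear inequalities in the degrees of $\Amc'$. After clearing denominators, this takes a constant number of binary additions and comparisons, which are in \AC.
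\end{proof}

\section{Other t-norms}\label{sec:other}

We use the following consequence of the Mostert--Shields theorem \cite{MoSh57,KMP00}; see also \cite{BDP15}. If a continuous t-norm has zero divisors, then there are $e\in(0,1]$ and an increasing bijection $\varphi:[0,e]\to[0,1]$ such that
\[
\varphi(x\otimes y)=\max\{0,\varphi(x)+\varphi(y)-1\}\ \text{ for }x,y\le e,
\qquad x\otimes y=x\ \text{ for }x\le e\le y .
\]
It follows that $\ominus0=1$, that $\ominus x=\varphi^{-1}(1-\varphi(x))$ for $0<x\le e$, and that $\ominus x=0$ for $x\ge e$. The \emph{centre} $c:=\varphi^{-1}(1/2)$ satisfies $\ominus c=c$ and $c\otimes c=0$.

Bounds up to the centre can be handled by a reduction to the previous section.

\begin{lemma}\label{lem:low}
If $\otimes$ has zero divisors and $0<\theta\le c$, then every query $q(\mathbf x)\ge\theta$ is bounded over every \DLLC{} TBox.
\end{lemma}
\begin{proof}
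Let $\tau(x):=\varphi(\min\{x,e\})$. Let $\sigma(y):=\varphi^{-1}(y)$ for $y<1$, and $\sigma(1):=1$. Both maps are monotone and fix $0$ and $1$. By the formulas above, $\tau$ takes $\otimes$ and $\ominus$ to the \L ukasiewicz operations, and $\sigma$ takes the \L ukasiewicz operations to $\otimes$ and $\ominus$. Moreover, $\tau$ is continuous and $\sigma(\tau(x))\ge x$. Let $\tau\Omc$ be the result of applying $\tau$ to all degrees of $\Omc$, read under the \L ukasiewicz t-norm. We claim that, for Boolean $q$,
\[
\Omc\models q\ge\theta\quad\text{iff}\quad\tau\Omc\models q\ge\tau(\theta).
\]
If $\Imc$ is a model of $\Omc$ with $q^\Imc<\theta$, then applying $\tau$ to its values gives a model of $\tau\Omc$ in which $q$ has the value $\tau(q^\Imc)<\tau(\theta)$. Conversely, if $\tau\Omc\not\models q\ge\tau(\theta)$, then $\tau\Omc$ has a forest model $\Jmc$ with $q^\Jmc<\tau(\theta)$. The suprema defining $\exists Q$ are attained in $\Jmc$, so $\sigma$ commutes with them. Applying $\sigma$ therefore gives a model of $\Omc$, in which every match has degree at most $\sigma(q^\Jmc)<\theta$.

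The claim holds for every ABox, and each subset of $\tau\Amc$ is the image of a subset of $\Amc$ of the same size. Since $\tau(\theta)>0$, Theorem~\ref{thm:bounded} applies.
\end{proof}

The map $\tau$ forgets everything above $e$, where the t-norm is arbitrary. For high bounds we use another construction, which combines several models by keeping the value closest to the centre.

\begin{lemma}\label{lem:high}
If $\otimes$ has zero divisors and $\theta>c$, then every query $q(\mathbf x)\ge\theta$ is bounded over every \DLLC{} TBox.
\end{lemma}
\begin{proof}
For a finite non-empty tuple $(x_i)_i$ of degrees, let $\mu((x_i)_i)$ be the median of the three numbers $\min_i x_i$, $c$ and $\max_i x_i$. It lies between the minimum and the maximum. It equals the minimum if it exceeds $c$, and the maximum if it is below $c$. The function $\mu$ is monotone and continuous. It commutes with $\ominus$, because $\ominus$ is antitone and fixes $c$.

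The \emph{product} of finitely many interpretations has the Cartesian product of their domains as its domain. Individual names are interpreted coordinatewise, and the value of a concept or role name is $\mu$ of its values in the coordinates. By the properties of $\mu$, the same then holds for all concepts $C$ and roles $R$.

A product of models of $\Tmc$ is a model of $\Tmc$. To see this, consider an instance $y_1\otimes\dots\otimes y_n\otimes d\le y_0$ of an axiom in the product. Call a position $j\ge1$ \emph{weak} if $y_j\le c$, and call position $0$ weak if $y_0\ge c$. If two positions are weak, then either the left side is at most $c\otimes c=0$, or it is at most $c\le y_0$. Otherwise at most one position is weak. At a position that is not weak, $y_j$ is the minimum of its coordinates if $j\ge1$, and the maximum if $j=0$. At the weak position, if there is one, choose a coordinate with the largest value if $j\ge1$, and with the smallest value if $j=0$. If there is none, choose any coordinate. The values $x_0,\dots,x_n$ in this coordinate satisfy $y_j\le x_j$ for $j\ge1$ and $x_0\le y_0$. So the inequality is inherited from that factor.

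Now let $q$ be Boolean, and suppose that for every non-empty $S\subseteq\Ind$ with $|S|\le s$ there is a model $\Imc_S$ of $\Omc[S]$ with $q^{\Imc_S}<\theta$. It suffices to show that $\Omc\not\models q\ge\theta$. For each $a$, the product of all $\Imc_S$ with $a\in S$ is an $a$-block, since $\mu$ preserves common lower bounds. By Lemma~\ref{lem:glue}, gluing these blocks gives a model $\Jmc$ of $\Omc$.

Consider a match in $\Jmc$ of degree greater than $c$. All its atoms have values greater than $c$. Let $S$ be the set of individuals whose blocks it meets, so that $|S|\le s$. Projecting each of these blocks to its $S$-coordinate gives a match in $\Imc_S$. An atom inside a block has the minimum of its coordinates as its value, so the projection does not lower it. An atom across blocks has a value $\lambda_P(a,b)$ with $a,b\in S$, and is not lowered either, by \eqref{eq:edge}. Hence $q^\Jmc\le\max\{c,\max_S q^{\Imc_S}\}<\theta$.
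\end{proof}

Without zero divisors, negation takes only the values $0$ and $1$. Negation on the left can then force concepts to be crisp, and the classical hardness returns. This completes the classification.

\begin{theorem}\label{thm:dich}
Let $\otimes$ be a continuous t-norm.
\begin{enumerate}
\item If $\otimes$ has zero divisors, then every degree query with a positive bound is bounded and rewritable over every \DLLC{} TBox. In particular, it is in \AC{} in data complexity for ABoxes with degrees from a fixed finite set.
\item If $\otimes$ has no zero divisors, then there are a classical \DLLC{} TBox $\Tmc$ and a Boolean CQ $q$ for which it is coNP-hard to distinguish degree $1$ from degree $0$ on classical ABoxes. Moreover, $q\ge\theta$ is not rewritable over $\Tmc$ for any $\theta\in(0,1]$.
\end{enumerate}
\end{theorem}

The first part follows from Lemmas~\ref{lem:rew}, \ref{lem:low} and~\ref{lem:high}, and the second is proved in Appendix~\ref{app:hard}. For a general t-norm, which need not be computable, we only claim that the rewriting exists. For the \L ukasiewicz t-norm and rational inputs, Theorems~\ref{thm:ptime} and~\ref{thm:bounded} make the construction of Lemma~\ref{lem:rew} effective.

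Threshold queries do not benefit from zero divisors. Under the axiom $\neg A\sqsubseteq B$, every element belongs to $A$ or to $B$ to degree at least $c$. A TQ can test two such memberships together, whereas in a CQ they are only guaranteed to give $c\otimes c=0$. The appendix turns this into a proof of the following.

\begin{proposition}\label{prop:tq}
For every continuous t-norm, TQ answering over consistent classical \DLLC{} ontologies is coNP-hard in data complexity.
\end{proposition}

\section{Conclusions}

We asked whether fuzzy DL-Lite has to exclude negation from the left-hand side of its axioms in order to keep degree queries rewritable. For positive bounds, it has to do so exactly when the t-norm has no zero divisors. Thus the \L ukasiewicz t-norm, usually the most troublesome of the three fundamental ones, is the only one of them under which disjunction can be admitted. The reason is quantitative. Each use of the query in a proof by cases dilutes the degree of the conclusion, so that answers of high degree need few cases. Even without a bound, the exact degree is computable in polynomial time in the data.

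Several questions remain. The depth in Lemma~\ref{lem:depth} is computable, but it comes from Dickson's lemma and we have not estimated it. We have not determined the combined complexity or the size of the shortest rewritings. It would also be interesting to know which other t-norms with zero divisors allow exact degrees over \ALCC{} to be computed efficiently.

\appendix

\section{Hardness Proofs}\label{app:hard}

All ontologies in this appendix are classical, and use the two concept names $\mathsf T$ and $\mathsf F$. Each is consistent, as witnessed by a two-valued model in which $\mathsf F$ is the complement of $\mathsf T$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ptime}]
Given propositional facts, rules $p_1\wedge p_2\to p_3$, and a variable $g$ that is not a fact, it is P-complete to decide whether $g$ is derivable \cite{Coo74}. Take the TBox $\{\neg\mathsf T\sqsubseteq\mathsf F\}$ and the query
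\[
q=\exists z,x_1,x_2,x_3.\ P_1(z,x_1),P_2(z,x_2),P_3(z,x_3),\mathsf T(x_1),\mathsf T(x_2),\mathsf F(x_3).
\]
The ABox contains $\mathsf T(p)$ for each fact $p$, the assertions $P_i(r,p_i)$ for each rule $r=(p_1\wedge p_2\to p_3)$ and $1\le i\le3$, and $\mathsf F(g)$.

If $g$ is not derivable, interpret $\mathsf T$ as the set of derivable variables, $\mathsf F$ as its complement, and the roles as in the ABox. This model gives $q$ the value $0$. Conversely, suppose that the degree is $0$. By Theorem~\ref{thm:formula}, some model has $q^\Imc=0$. If both premises of a rule have $\mathsf T$-value $1$ in it, then the conclusion has $\mathsf F$-value $0$, and hence $\mathsf T$-value $1$. By induction, every derivable variable that is not a fact has $\mathsf F$-value $0$. So $g$ is not derivable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(2) and Proposition~\ref{prop:tq}]
A \emph{2+2-formula} is a conjunction of clauses $p_1\vee p_2\vee\neg p_3\vee\neg p_4$, where each $p_i$ is a variable or one of the constants $\mathsf{true}$ and $\mathsf{false}$. Satisfiability of these formulas is NP-complete \cite{Sch93}. Let
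\begin{align*}
\Tmc&:=\{\neg\mathsf T\sqsubseteq\mathsf F,\ \neg\mathsf F\sqsubseteq\mathsf T,\ \mathsf T\sqsubseteq\neg\mathsf F\},\\
q&:=\exists z,x_1,\dots,x_4.\ P_1(z,x_1),\dots,P_4(z,x_4),\mathsf F(x_1),\mathsf F(x_2),\mathsf T(x_3),\mathsf T(x_4).
\end{align*}
For a 2+2-formula $\psi$, the ABox $\Amc_\psi$ contains $\mathsf T(\mathsf{true})$, $\mathsf F(\mathsf{false})$, and $P_i(r,p_i)$ for each clause $r=p_1\vee p_2\vee\neg p_3\vee\neg p_4$ and $1\le i\le4$.

If $\psi$ is satisfiable, a satisfying assignment yields a two-valued model in which every match of $q$ has an atom of value $0$. This holds for every t-norm.

Now let $\psi$ be unsatisfiable and take any model. Suppose first that $\otimes$ has no zero divisors, so that $\ominus0=1$ and $\ominus x=0$ for $x>0$. An element with positive $\mathsf T$-value has $\mathsf F$-value $0$, and hence $\mathsf T$-value $1$. An element with $\mathsf T$-value $0$ has $\mathsf F$-value $1$. The assignment read from $\mathsf T$ falsifies some clause, and this clause gives a match whose atoms all have value $1$. Thus the degree of $q$ is $1$, and the TQ with the bound $1$ on every atom is entailed. This proves both hardness claims for such t-norms.

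Suppose next that $\otimes$ has zero divisors. Make a variable true iff its $\mathsf T$-value is at least $c$. Every false variable has $\mathsf F$-value at least $\ominus c=c$. A falsified clause gives a match whose atoms all have value at least $c$, so the TQ with the bound $c$ on every atom is entailed. This completes the proof of Proposition~\ref{prop:tq}.

It remains to exclude rewritings when there are no zero divisors. Let $\psi_n$ consist of $v_0$, the implications $v_i\to v_{i+1}$ for $i<n$, and $\neg v_n$, padded with constants to a 2+2-formula. It is unsatisfiable, so a rewriting of $q\ge\theta$ for $D=\{1\}$ accepts $\Amc_{\psi_n}$. Being a finite union of TQs, it then accepts a sub-ABox whose size is bounded independently of $n$. For large $n$ this sub-ABox omits some clause entirely. The remaining clauses are satisfiable, so $q$ has degree $0$ over the sub-ABox, a contradiction.
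\end{proof}

\end{document}
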